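# Only Maximum Mean Discrepancies Attain the Mirror Descent Rate: Sharp Bounds for Policy Gradient Methods with Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator theoretic policy gradient (OTPG) algorithm of Gupta and Mahajan penalizes each policy update by the square of an integral probability metric (IPM). We determine its worst-case convergence rate, with a constant penalty weight $\beta$, for every IPM on a finite action set. Let $H=1/(1-\gamma)$. The error after $K$ iterations is of order $\beta H/K$ if the IPM is a maximum mean discrepancy, and of order $\beta H^2/K$ for every other IPM. In particular, total variation and the Wasserstein distance lose a full factor of the horizon, already with three actions and exact policy evaluation. For smooth kernels that depend on the current policy, the faster rate holds exactly when the kernel is a Hessian. The quadratic upper bound extends to general MDPs with unbounded costs. The lower bound comes from a recursive construction in which the errors of the algorithm in one part of an MDP sustain an error twice as large in the next part.

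## 1 Introduction

Gupta and Mahajan [8] derive a majorization-minimization algorithm, called OTPG, for Markov decision processes (MDPs) with general state and action spaces. At every state, it minimizes the expected advantage plus $\beta$ times the squared distance to the current action distribution. The distance may be any integral probability metric (IPM). They select a maximum mean discrepancy (MMD) because it is easy to compute, suggest that its kernel could be updated during training, and leave convergence open. This paper determines how fast the algorithm converges and how the answer depends on the metric.

The natural benchmark is policy mirror descent, whose penalty is a Bregman divergence. With step size $1/\beta$ and horizon $H=1/(1-\gamma)$, its error after $K$ iterations is $O((\beta H+H^2)/K)$, whatever the number of states. This is due to Agarwal et al. [1] for the KL divergence and to Xiao [16, Section 4] in general; see [10] for general spaces. A squared MMD is a Bregman divergence. All IPMs on a finite action set are equivalent up to constants, so one might expect the same rate for all of them. We show that the rate fails for every IPM other than an MMD.

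Less is known about penalties that are not Bregman divergences. Kuba et al. [12] prove asymptotic convergence for a broad class of them. Song et al. [15] treat the unsquared Wasserstein penalty, for which a constant weight gives convergence to a neighborhood of the optimum. The lower bound of Johnson et al. [9] is of order $\gamma^K$ and concerns mirror descent itself, while that of Li et al. [14] concerns the softmax parameterization. To our knowledge, no earlier result separates the horizon dependence of two equivalent metrics.

In online learning, Barakat et al. [4] show that an adversary can force linear regret in a non-Hessian geometry by driving the iterates around a loop. We borrow this idea, but an MDP with exact evaluation has no adversary. The losses at a state are the algorithm's own $q$ values. They decrease monotonically, and all their future movement is bounded by the current error. A loop can therefore be sustained only by errors that persist elsewhere in the MDP. Our main task is to resolve this circularity.

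### 1.1 Motivating Metrics

**Total variation.** This is the metric in the improvement bound behind TRPO [13]. It is the choice through which [8] relates its framework to that algorithm.

**Transport and related metrics.** The Wasserstein-1, bounded Lipschitz and Kolmogorov metrics use distances or an order on the actions. On three or more actions, their unit balls, like that of total variation, are polytopes of dimension at least two. Hence none of them is an MMD.

**Adaptive kernels.** One way to update a kernel during training, as suggested in [8, Section 6.4], is to let it depend on the current action distribution. This gives a natural gradient method on the simplex.

### 1.2 Contributions

Theorem 3.1 gives matching upper and lower bounds for every IPM on a finite action set. The exponent of the horizon is one for MMDs and two otherwise. Theorem 3.2 gives the same alternative for policy-dependent kernels, with Hessian kernels in the role of MMDs. The quadratic lower bounds are the main contribution. The upper bound with exponent one adapts the known mirror descent argument.

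Theorem 4.2 proves convergence on Polish spaces with unbounded costs, provided the iterates stay within a bounded IPM distance of a spectrally stable comparison policy. The horizon is replaced by the norm of that policy's resolvent. Our lower bound shows that this estimate is optimal up to a universal constant.

### 1.3 Notation

For $m\ge2$ actions, $\Delta\subset\mathbb R^m$ is the probability simplex and $\delta_a$ is the point mass at $a$. We write $V=\{u\in\mathbb R^m:\sum_a u(a)=0\}$ and $|u|=\frac12|u|_1$. For a probability vector $\kappa$ on $\{0,\dots,W-1\}$ and a sequence $F$, we put $(\kappa*F)(k)=\sum_i\kappa(i)F(k-i)$.

### 1.4 Organization

Section 2 collects two geometric facts. Section 3 formulates the problem and states the main results, and Section 4 proves the upper bounds. Section 5 constructs periodic inputs that keep a single state away from its best action. Section 6 generates these inputs inside an MDP. Section 7 concludes. Two proofs are deferred to the appendices.

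## 2 Technical Background

### 2.1 Integral Probability Metrics as Norms

An IPM has the form $\mathrm{IPM}(p,p')=\sup_{f\in\mathfrak F}|\int f\,dp-\int f\,dp'|$. If it is a finite metric on $\Delta$, then it equals $\|p-p'\|$ for a norm on $V$. It is an MMD exactly when $\|u\|^2=u^\top Ru$ on $V$ for a positive definite matrix $R$.

The dual of $V$ is $V^*=\mathbb R^m/\mathbb R\mathbf 1$. For $y\in V^*$,
$$\tfrac12\|y\|_*^2=\max_{u\in V}\big\{y\cdot u-\tfrac12\|u\|^2\big\}.$$
Let $\Omega$ be the set of $y$ for which the maximizer is unique, and denote that maximizer by $G(y)$. Maximizers are subgradients of the convex function on the left. Thus $\Omega$ contains its points of differentiability and is dense. For $y\in\Omega$ and $\lambda\in\mathbb R$,
$$\lambda y\in\Omega,\qquad G(\lambda y)=\lambda G(y),\qquad y\cdot G(y)=\|y\|_*^2. \tag{2.1}$$

The next lemma is a form of the classical fact that only inner product spaces have a linear duality map [3].

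**Lemma 2.1.** *If the IPM is not an MMD, then there are $y_1,\dots,y_N\in\Omega$ with $\sum_iG(y_i)=0$ and $\sum_iy_i\ne0$ in $V^*$.*

*Proof.* By (2.1), the finite sums of pairs $(y,G(y))$, $y\in\Omega$, form a linear subspace $Z\subset V^*\times V$. Suppose the conclusion fails. Then $Z$ projects injectively into $V$, so $\dim Z\le m-1$. It also projects onto $V^*$, because $\Omega$ is dense. Hence $Z$ is the graph of a linear map $\hat G:V^*\to V$. The identity $\|y\|_*^2=y\cdot\hat Gy$ holds on $\Omega$, and so everywhere by continuity. The dual norm is therefore Euclidean, and so is $\|\cdot\|$. ∎

**Example 1 (total variation on three actions).** Let $\|u\|=|u|$. If $y$ has a unique largest coordinate $a$ and a unique smallest coordinate $b$, then $G(y)=(y(a)-y(b))(\delta_a-\delta_b)$. For
$$y_1=(0,-1,3),\qquad y_2=(0,3,-1),$$
we get $G(y_1)+G(y_2)=0$ and $y_1+y_2=(0,2,2)$. Under small alternating multiples of these losses, mass moves back and forth between actions 2 and 3. Action 1 is the best on average, but it gains no mass.

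### 2.2 Policy-Dependent Kernels

Let $R(p)$ be a symmetric positive definite matrix that is $C^1$ in $p$ on a neighborhood of $\Delta$, and let $\|u\|_p^2=u^\top R(p)u$. We call $R$ *Hessian* if some function $\Phi$ on the relative interior of $\Delta$ satisfies $\nabla^2\Phi(p)[u,u']=u^\top R(p)u'$ for all $u,u'\in V$. Define the one-forms
$$\omega_a(p)[u]=(\delta_a-p)^\top R(p)u .$$
The following criterion is essentially due to Alvarez, Bolte and Brahic [2]; see also [7].

**Lemma 2.2.** *The kernel $R$ is Hessian if and only if every $\omega_a$ is closed.*

*Proof.* We have $d\omega_a(u,u')=(\delta_a-p)^\top[(\partial_uR)u'-(\partial_{u'}R)u]$, and the vectors $\delta_a-p$ span $V$. All the forms are therefore closed exactly when $(u'')^\top(\partial_uR)u'$ is symmetric in $u,u',u''\in V$. This symmetry holds for a Hessian. The converse follows from two applications of the Poincaré lemma. ∎

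## 3 Problem Formulation

We use the model of [8]. The state space $\mathcal S$ and action space $\mathcal A$ are Polish, and $\mathcal K(s)$ is the set of feasible actions at $s$. The transition kernel is $P$, the cost is $c\ge0$, and the discount factor is $\gamma\in[0,1)$. A stationary policy $\pi$ has Bellman operator $T_\pi v=c_\pi+\gamma P_\pi v$ and value $v_\pi=\lim_nT_\pi^n0$. We write $q_\pi=c+\gamma Pv_\pi$, and $v^*$ for the optimal value.

Fix a weight function $w\ge1$ on $\mathcal S$. The statewise OTPG update of [8, Section 6.3], with constant weight $\beta>0$, is
$$\pi_{k+1}(s)\in\operatorname*{arg\,min}_{p\in\mathcal P(\mathcal K(s))}\ \int q_{\pi_k}(s,a)\,p(da)+\beta\,w(s)\,\mathrm{IPM}\big(\pi_k(s),p\big)^2. \tag{3.1}$$
Replacing $q_{\pi_k}$ by the advantage function does not change the minimizers. We abbreviate $v_k=v_{\pi_k}$.

Outside Section 4.1, the MDP is finite, $\mathcal A=\{1,\dots,m\}$ and $w\equiv1$. With $p=\pi_k(s)$ and $q=q_{\pi_k}(s,\cdot)$, the update becomes
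$$p^+\in\operatorname*{arg\,min}_{p'\in\mathcal P(\mathcal K(s))}\ q\cdot p'+\beta\|p'-p\|_p^2 . \tag{3.2}$$
Here $\|\cdot\|_p$ is either a fixed norm or the norm of a policy-dependent kernel. Scaling the metric only redefines $\beta$, so we normalize it to satisfy
$$|u|\le\|u\|_p\le D|u|\qquad(u\in V,\ p\in\Delta) \tag{3.3}$$
for some $D\ge1$.

**Assumption 1 (tie-breaking).** Ties in (3.2) are resolved by an arbitrary fixed function of $(\mathcal K(s),p,q)$.

Define the worst-case error
$$\mathcal E(\gamma,\beta,K)=\sup\ \langle v_K-v^*,\rho\rangle .$$
The supremum is over finite MDPs with discount factor $\gamma$ and costs in $[0,1]$, initial policies $\pi_0$, and state distributions $\rho$. We write $\asymp$ for equality up to positive factors that depend only on the metric.

**Theorem 3.1.** *Fix an IPM on $m\ge2$ actions. For all $\gamma\in[0,1)$, $\beta\ge1$ and integers $K\ge\beta H^2$,*
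$$\mathcal E(\gamma,\beta,K)\asymp\begin{cases}\beta H/K&\text{if the IPM is an MMD},\\ \beta H^2/K&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *Fix a policy-dependent kernel $R$ as in Section 2.2. In the same range of parameters, $\mathcal E\asymp\beta H/K$ if $R$ is Hessian, and $\mathcal E\asymp\beta H^2/K$ otherwise.*

Both proofs are completed in Section 6.4.

**Example 1 (continued).** For total variation, [8, Section 6.3] proposes a weight of order $H^3$. With this weight, reaching a sufficiently small error $\epsilon$ takes $\Theta(H^5/\epsilon)$ iterations. The MMD given by $\|u\|^2=\frac23|u|_2^2$ satisfies $|u|^2\le\|u\|^2\le\frac43|u|^2$. It penalizes every step at least as heavily as total variation does. Nevertheless, with the same weight it needs only $\Theta(H^4/\epsilon)$ iterations.

**Example 2 (policy-dependent step sizes).** Let $m\ge3$ and $R(p)=\lambda(p)R_0$. The symmetry condition in Lemma 2.2 reads $(\partial_u\lambda)u'=(\partial_{u'}\lambda)u$ for $u,u'\in V$. This forces $\lambda$ to be constant on $\Delta$. Thus every nonconstant positive $C^1$ rescaling of a fixed kernel loses a factor of $H$ in the worst case.

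## 4 Upper Bounds

### 4.1 General MDPs with Unbounded Costs

Let $\mathcal F_{\mathcal S}$ be the space of measurable functions with norm $\sup_s|v(s)|/w(s)<\infty$. Following [8], a policy $\pi$ is *spectrally stable* if $\gamma P_\pi$ is a bounded operator on $\mathcal F_{\mathcal S}$ with spectral radius below one. Then $\sigma_\pi=\sum_t(\gamma P_\pi)^t$ is bounded and positive.

In this subsection, $(\pi_k)$ is any sequence of Borel policies that satisfies (3.1) and has $v_0\in\mathcal F_{\mathcal S}$. The IPM may vary with $k$ and $s$.

**Lemma 4.1.** *For every $k$, we have $0\le v_{k+1}\le T_{\pi_{k+1}}v_k\le v_k$.*

*Proof.* Comparing with $p=\pi_k(s)$ in (3.1) gives the last inequality. Hence $T^n_{\pi_{k+1}}0\le T^n_{\pi_{k+1}}v_k\le T_{\pi_{k+1}}v_k$ for $n\ge1$. Let $n\to\infty$. ∎

We now compare the update with a mixture step, as in conservative policy iteration [11] and Frank–Wolfe analyses of policy gradient methods [5]. The mixing weights are the usual Frank–Wolfe ones [6].

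**Theorem 4.2.** *Let $\bar\pi$ be spectrally stable with $c_{\bar\pi}\in\mathcal F_{\mathcal S}$. Suppose that $\mathrm{IPM}(\pi_k(s),\bar\pi(s))\le D$ for all $k$ and $s$. Put*
$$\bar H=\|\sigma_{\bar\pi}\|,\qquad h=\sigma_{\bar\pi}w,\qquad\lambda=\max\Big\{2\beta D^2,\ \sup_s\frac{v_0(s)-v_{\bar\pi}(s)}{h(s)}\Big\}.$$
*Then*
$$v_k-v_{\bar\pi}\le\frac{2\lambda\bar H^2}{k+2\bar H}\,w\qquad(k\ge0).$$

*Proof.* We have $w\le h\le\bar Hw$ and $\gamma P_{\bar\pi}h=h-w$. Put $e_k=v_k-v_{\bar\pi}$ and $\theta_k=2\bar H/(k+2\bar H)$. We prove by induction that $e_k\le\lambda\theta_kh$. This holds for $k=0$.

Insert $p=(1-\theta_k)\pi_k(s)+\theta_k\bar\pi(s)$ in (3.1). Its distance from $\pi_k(s)$ is at most $\theta_kD$. Lemma 4.1 gives
$$\begin{aligned}e_{k+1}&\le(1-\theta_k)e_k+\theta_k\gamma P_{\bar\pi}e_k+\beta D^2\theta_k^2w\\&\le\lambda\theta_kh-(\lambda-\beta D^2)\theta_k^2w\\&\le\lambda\Big(\theta_k-\frac{\theta_k^2}{2\bar H}\Big)h\ \le\ \lambda\theta_{k+1}h .\qquad∎\end{aligned}$$

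The iterates need not be spectrally stable. In the finite setting with costs in $[0,1]$ and $\beta\ge1$, take $\bar\pi$ to be optimal. Then $h\equiv H$ and $\lambda=2\beta D^2$, so
$$\|v_k-v^*\|_\infty\le\frac{4\beta D^2H^2}{k+2H}. \tag{4.1}$$

### 4.2 Hessian Kernels

The next result uses the telescoping argument of [1, 16]. It covers every MMD, since constant kernels are Hessian.

**Proposition 4.3.** *If $R$ is Hessian, $\beta\ge1$ and $K\ge\beta H^2$, then $\mathcal E(\gamma,\beta,K)=O(\beta H/K)$.*

*Proof.* The forms $\omega_a$ are closed and Lipschitz. Hence there are a constant $C$ and functions $\Phi_a:\Delta\to[0,C]$ with $d\Phi_a=-\omega_a$ and
$$\omega_a(p)[p'-p]\le\Phi_a(p)-\Phi_a(p')+C\|p'-p\|_p^2 .$$
Let $\pi^*$ be a deterministic optimal policy. Fix $s$, and let $a=\pi^*(s)$ and $u=p^+-p$. First-order optimality in (3.2) gives
$$q\cdot(p^+-\delta_a)\le2\beta(\delta_a-p^+)^\top R(p)u\le2\beta\,\omega_a(p)[u].$$
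Comparison with $p$ and Lemma 4.1 give $\beta\|u\|_p^2\le q\cdot(p-p^+)\le v_k(s)-v_{k+1}(s)$. With $e_k=v_k-v^*$, we obtain
$$[(I-\gamma P_{\pi^*})e_k](s)=q\cdot(p-\delta_a)\le2\beta\big(\Phi_a(p)-\Phi_a(p^+)\big)+(1+2C)(v_k-v_{k+1})(s).$$
Put $K_0=\lfloor K/2\rfloor$. By (4.1), $\|e_{K_0}\|_\infty\le8D^2$. Sum over $K_0\le k<K$, apply $\sigma_{\pi^*}$, and use $e_K\le e_k$. This gives
$$\tfrac K2\,e_K\le H\big(2\beta C+8D^2(1+2C)\big).\qquad∎$$

## 5 Periodic Traps

Multiplying all costs and $\beta$ by the same number leaves the minimizers in (3.2) unchanged. In Sections 5–6.3 and the appendices we therefore take $\beta=\frac12$, with the tie-breaking rule rescaled accordingly.

We seek small periodic losses under which the action distribution is exactly periodic and does worse than a fixed action. The MDP of Section 6 can produce a prescribed loss sequence only after convolution with a short probability vector that we do not choose. The definition allows for this.

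**Definition 5.1.** The metric *admits traps* if there are an action $a^*$ and a constant $M\ge1$ with the following property. Let $W\ge1$ and $\ell\ge MW$ be integers, and let $\kappa$ be a probability vector on $\{0,\dots,W-1\}$. Then there are sequences $\phi:\mathbb Z\to\mathbb R^m$ and $\xi:\mathbb Z\to\Delta$ with a common period $\tau$ such that, for $\tilde\phi=\kappa*\phi$ and all $k$:

1. $\phi_{a^*}(k)=0$, $|\phi(k)|_\infty\le M/\ell$, and $|\phi(k+1)-\phi(k)|_\infty\le M/\ell^2$.
2. The unique minimizer over $p'\in\Delta$ of $\tilde\phi(k)\cdot p'+\frac12\|p'-\xi(k)\|^2_{\xi(k)}$ is $\xi(k+1)$.
3. The mean regret $g=\frac1\tau\sum_{k=0}^{\tau-1}\xi(k)\cdot\tilde\phi(k)$ is at least $1/(M\ell)$.

Both of our constructions use the pulse
$$\psi(k)=\max\{\ell-|k-\ell|,0\}/\ell^2 .$$
It has sum one, maximum $1/\ell$, and increments of size at most $1/\ell^2$. For $W\le\ell$, the sequence $\tilde\psi=\kappa*\psi$ is nonnegative, has sum one, and vanishes outside $[0,3\ell)$.

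**Lemma 5.2.** *Every IPM that is not an MMD admits traps.*

*Proof.* Take $y_1,\dots,y_N$ from Lemma 2.1, and put $u_i=G(y_i)$ and $\bar y=\sum_iy_i$. Let $a^*$ index a smallest coordinate of $\bar y$, and choose representatives with $y_i(a^*)=0$. Then $\bar p\cdot\bar y>0$ for the uniform distribution $\bar p$. After multiplying all the $y_i$ by a small positive number, we have
$$\sum_i|u_i|_1\le\frac1m,\qquad\sum_i|y_i|_\infty\le1,\qquad\alpha:=\bar p\cdot\bar y-\Big(\sum_i|u_i|_1\Big)\Big(\sum_i|y_i|_\infty\Big)>0 .$$
The last inequality can be arranged because the first term scales linearly and the second quadratically.

Let $\tau=3N\ell$. For $1\le i\le N$ and $0\le t<3\ell$, set $\phi(3\ell(i-1)+t)=\psi(t)y_i$, and extend periodically. At the same indices, $\tilde\phi$ equals $\tilde\psi(t)y_i\in\Omega$.

Set $\xi(0)=\bar p$ and $\xi(k+1)=\xi(k)-G(\tilde\phi(k))$. The displacement during block $i$ is $-u_i$. Hence $\xi(\tau)=\bar p$, and $\xi$ extends periodically. Moreover, $|\xi(k)-\bar p|_1\le\sum_i|u_i|_1\le1/m$, so $\xi(k)\in\Delta$. Each step is the unique minimizer over the affine hull of $\Delta$, which proves property 2.

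Finally, $\sum_{k<\tau}\xi(k)\cdot\tilde\phi(k)\ge\alpha$. Since $\alpha\le1$, properties 1 and 3 hold with $M=3N/\alpha$. ∎

**Lemma 5.3.** *Every non-Hessian kernel admits traps.*

*Proof.* See Appendix A. ∎

## 6 Lower Bounds

The construction uses *timers*. These are MDPs whose error stays at a level $E$ until a prescribed iteration and then falls quickly to zero. A mixture of timers can drive a trap. A chain of traps holds an error of $8E$ until its input stops, after which the error decays. Sharpening that decay gives a timer of height $2E$. We repeat this until the chains have length of order $H$.

### 6.1 Signals

Fix $\gamma$ and $B>0$. Consider finite MDPs with costs in $[0,B]$ in which every state has a feasible action of cost zero. In such an MDP, $v^*=0$. A *signal* is a sequence $f(k)=\langle v_k,\rho\rangle$, $k\ge0$, obtained from such an MDP, an initial policy and a distribution $\rho$. Let $\mathscr S$ be the set of signals.

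**Lemma 6.1.**

1. *Signals are nonnegative and nonincreasing.*
2. *The set $\mathscr S$ is convex, contains $0$, and is closed under the shift $f\mapsto f(\cdot+1)$.*
3. *For $a$ in a nonempty set of actions, let $f_a\in\mathscr S$ and $c_a\in[0,B]$, with $\min_ac_a=0$. Put $q_k(a)=c_a+\gamma f_a(k)$. Let $p_k$ follow (3.2) on this set of actions from any $p_0$. Then $(p_k\cdot q_k)_{k\ge0}\in\mathscr S$.*

*Proof.* Part 1 is Lemma 4.1. For part 2, an absorbing state of cost zero gives the zero signal. Disjoint unions of MDPs give convex combinations. By Assumption 1, starting from $\pi_1$ gives the shift.

For part 3, take the disjoint union of MDPs realizing the $f_a$ and add one state. At that state, action $a$ costs $c_a$ and draws the next state from the distribution that defines $f_a$. The new state is unreachable from the old ones, so their iterates are unchanged. ∎

In part 3 we say that action $a$ *leads to* $f_a$. We also need a bound on the time to leave actions that are strictly worse than $a^*$.

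**Lemma 6.2.** *Suppose that $q_k(a)=\lambda\mathbf 1\{a\ne a^*\}$ for all $k\ge k_0$, where $\lambda>0$ and $a^*$ is feasible. Then $p_k=\delta_{a^*}$ for all $k\ge k_0+\lceil2D^2/\lambda\rceil$.*

*Proof.* Consider a step with $\mu=1-p^+(a^*)>0$. The direction $\delta_{a^*}-p^+$ is feasible, has norm at most $D\mu$, and lowers the linear term at rate $\lambda\mu$. Optimality of $p^+$ therefore gives $\lambda\le D\|p^+-p\|_p$. Comparison with $p$ gives
$$\lambda\big(p^+(a^*)-p(a^*)\big)\ge\tfrac12\|p^+-p\|_p^2\ge\frac{\lambda^2}{2D^2}.$$
So each step either reaches $\delta_{a^*}$ or adds mass at least $\lambda/(2D^2)$ to $a^*$. The point $\delta_{a^*}$ is fixed by the update. ∎

### 6.2 Timers

For $0<E\le1$, put $W(E)=2\lceil D^2/E\rceil\le4D^2/E$.

**Definition 6.3.** An *$(E,T)$-timer* is a signal that equals $E$ for $0\le k\le T$ and vanishes for $k\ge T+W(E)$.

By shifting, an $(E,T)$-timer gives an $(E,T')$-timer for every integer $0\le T'\le T$.

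**Lemma 6.4 (synthesis).** *Suppose that an $(E,T)$-timer exists, and let $W=W(E)$. There is a probability vector $\kappa$ on $\{0,\dots,W-1\}$ with the following property. If $F:\{-W,-W+1,\dots\}\to[0,E]$ is nonincreasing and vanishes for $k>T$, then $((\kappa*F)(k))_{k\ge0}\in\mathscr S$.*

*Proof.* Let $f$ be the timer, and put $\kappa(i)=(f(T+i)-f(T+i+1))/E$. For $t\le T$ and $k\ge0$,
$$f(k+T-t)=E\sum_i\kappa(i)\mathbf 1\{k-i\le t\}.$$
Consequently,
$$(\kappa*F)(k)=\sum_{t=-W}^T\frac{F(t)-F(t+1)}E\,f(k+T-t).$$
The coefficients are nonnegative and sum to at most one. Apply Lemma 6.1(2). ∎

The next lemma turns a gradual decay into a timer. Its proof passes a delay along a chain of states, a device used in other forms in [9, 14].

**Lemma 6.5 (sharpening).** *Let $0<E\le\min\{1,B/4\}$, and let $T,L\ge0$ be integers with $24EL+2\le H/2$. Suppose that $f\in\mathscr S$ satisfies $f(k)\ge4E$ for $0\le k<T$ and $f(k)=0$ for $k\ge T+L$. Then an $(E,T+L)$-timer exists.*

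*Proof.* See Appendix B. ∎

### 6.3 Doubling the Height of a Timer

**Lemma 6.6.** *Suppose that the metric admits traps with constant $M$, and put $C_1=150000\,D^2M^2$. Let*
$$0<E\le\min\{1/2,\,B/17\},\qquad4D^4\le ET\le H^2/C_1^2 .$$
*If an $(E,T)$-timer exists, then a $(2E,T)$-timer exists.*

*Proof.* **Step 1: Parameters.** Let $W=W(E)$ and take $\kappa$ from Lemma 6.4. Put
$$X=ET,\qquad\ell=\lceil4M\sqrt X/E\rceil,\qquad r=2M/\ell^2 .$$
Since $\sqrt X\ge2D^2$, we have
$$W\le T,\qquad MW\le\ell,\qquad M/\ell\le E/8,\qquad r(T+W)\le E/4. \tag{6.1}$$
Take $\phi,\xi,\tau,g$ from Definition 5.1, and put
$$n=\lceil16E/g\rceil,\qquad L=W+n\lceil16D^2/E\rceil .$$
Then $n\le16ME\ell+1\le70M^2\sqrt X$ and $EL\le21D^2n$. Hence
$$48EL+2\le1010D^2n\le H/2. \tag{6.2}$$
In particular, $\gamma^n\ge1-n/H\ge\frac12$.

**Step 2: Inputs.** Let $1\le j\le n$, $0\le\theta<\tau$ and $a\ne a^*$. For $-W\le k\le T$, define
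$$F_0(k)=\frac E2+r(T-k),\qquad F_{j,\theta,a}(k)=\frac1\gamma\Big(\gamma^jr(T-k)+\frac M\ell+\phi_a(k+\theta)\Big).$$
Set these functions to zero for $k>T$. They take values in $[0,E]$ by (6.1). They are nonincreasing because $\gamma^jr\ge M/\ell^2$. By Lemma 6.4,
$$x_0=\kappa*F_0\qquad\text{and}\qquad f_{j,\theta,a}=\kappa*F_{j,\theta,a}$$
are signals. They vanish for $k\ge T+W$. Put $\Lambda(k)=r\sum_i\kappa(i)(T-k+i)$. For $0\le k\le T$, we have $\Lambda(k)\ge0$ and
$$x_0(k)=\frac E2+\Lambda(k),\qquad\gamma f_{j,\theta,a}(k)=\gamma^j\Lambda(k)+\frac M\ell+\tilde\phi_a(k+\theta). \tag{6.3}$$

**Step 3: A chain of traps.** Define
$$b_0=E/2,\qquad b_j=\gamma b_{j-1}+g,\qquad c_j=\gamma b_{j-1}-M/\ell\qquad(1\le j\le n).$$
Then $E/8\le c_j\le E/2+(n-1)g\le17E\le B$.

For $j=1,\dots,n$ in turn, add states $(j,\theta)$, $0\le\theta<\tau$, as follows.

- The initial action distribution is $\xi(\theta)$.
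- Action $a^*$ has cost zero and leads to $x_{j-1}$.
- Each action $a\ne a^*$ has cost $c_j$ and leads to $f_{j,\theta,a}$.

Let $x_j$ be the average over $\theta$ of the values of these states. It is a signal by Lemma 6.1. We claim that
$$x_j(k)=b_j+\gamma^j\Lambda(k)\qquad(0\le k\le T). \tag{6.4}$$
This holds for $j=0$. Suppose it holds for $j-1$. By (6.3), the $q$ vector at $(j,\theta)$ in iteration $k\le T$ is
$$\gamma x_{j-1}(k)\mathbf 1+\tilde\phi(k+\theta).$$
Multiples of $\mathbf 1$ do not affect the minimizers. By property 2 of a trap, the action distribution in iteration $k$ is $\xi(k+\theta)$. The value of the state is therefore
$$\gamma x_{j-1}(k)+\xi(k+\theta)\cdot\tilde\phi(k+\theta).$$
Averaging over a full period of $\theta$ gives $x_j(k)=\gamma x_{j-1}(k)+g$, which proves (6.4). In particular,
$$x_n(k)\ge b_n\ge\gamma^nng\ge8E\qquad(0\le k\le T).$$

**Step 4: Release.** Suppose that $x_{j-1}$ vanishes from some iteration $t\ge T+W$ onward. From then on, the $q$ vector at each state $(j,\theta)$ is $c_j\mathbf 1\{a\ne a^*\}$. By Lemma 6.2, $x_j$ vanishes from iteration $t+\lceil16D^2/E\rceil$ onward. By induction, $x_n(k)=0$ for $k\ge T+L$.

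By (6.2), Lemma 6.5 applies to $x_n$ with $2E$ in place of $E$. It gives a $(2E,T+L)$-timer, which we shift by $L$. ∎

### 6.4 Proof of Theorems 3.1 and 3.2

The upper bounds are (4.1) and Proposition 4.3.

For every metric, consider one state with two self-loop actions of costs $\beta/K$ and $0$. Start at the first action. By (3.3), each update moves mass at most $1/(2K)$. Hence
$$\mathcal E(\gamma,\beta,K)\ge\frac{\beta H}{2K}. \tag{6.5}$$
This settles the MMD and Hessian cases.

In the remaining cases the metric admits traps, by Lemmas 5.2 and 5.3. If $H<2D^2C_1$, then (6.5) already gives a lower bound of order $\beta H^2/K$. Assume therefore that $H\ge2D^2C_1$. Work with penalty weight $\frac12$ and cost bound $B=1/(2\beta)$, and put
$$E_0=\frac{4D^4}K,\qquad E^*=\frac{H^2}{C_1^2K}.$$
Since $K\ge\beta H^2$ and $\beta\ge1$,
$$E_0\le E^*\le\frac1{C_1^2\beta}\le\min\{1/2,\,B/17\}.$$

Apply Lemma 6.5 with $E=E_0$, $f=0$, $T=0$ and $L=K$. Its condition $96D^4+2\le H/2$ holds, so an $(E_0,K)$-timer exists. Now apply Lemma 6.6 for as long as the height is at most $E^*$. After finitely many steps we obtain an $(E,K)$-timer with $E>E^*$.

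Multiply the costs of the underlying MDP by $2\beta$. They now lie in $[0,1]$, and the algorithm with weight $\beta$ produces the same policies. Since $v^*=0$,
$$\mathcal E(\gamma,\beta,K)\ge2\beta E^*=\frac2{C_1^2}\cdot\frac{\beta H^2}K.\qquad∎$$

**Remark 6.7.** The lower bound applies to an IPM on a Polish action space whenever its restriction to some finite set is not an MMD. One takes all feasible actions from that set. For total variation on three actions, $D=1$ and $M$ is a universal constant. Thus Theorem 4.2 cannot be improved by more than a universal factor, even for finite MDPs with bounded costs.

## 7 Conclusion

With a constant penalty weight, OTPG attains the mirror descent rate exactly when its IPM is an MMD. Every other IPM, however close to an MMD, loses one factor of the horizon and no more. The choice of MMD in [8], made there for computational reasons, is therefore also necessary for the best worst-case dependence on the horizon. A smooth dependence of the kernel on the policy preserves that rate exactly when the kernel is a Hessian.

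The lower bounds are worst-case statements. The MDP and the initial policy depend on $K$, and the number of states is unrestricted. The bounds do not cover varying weights $\beta_k$, such as the vanishing weights in the experiments of [8]. Extensions to such schedules and to the uniform initial policy remain open.

## Appendix A. Proof of Lemma 5.3

By Lemma 2.2, some form $\omega_{a^*}$ is not closed. By Stokes' theorem, it has a positive integral $2\alpha$ over some oriented circle in the relative interior of $\Delta$. Traverse this circle once by a smooth path $\Gamma:\mathbb R\to\Delta$ that equals a fixed point $\bar p$ outside $(0,1)$.

Let $Y_0=\{y\in\mathbb R^m:y(a^*)=0\}$. Define the linear isomorphism $G_p:Y_0\to V$ by
$$u^\top R(p)G_py=y\cdot u\qquad(u\in V).$$
Then $p-G_py$ is the unique minimizer of $y\cdot p'+\frac12\|p'-p\|_p^2$ over the affine hull of $\Delta$. By composing with the projection onto $\Delta$, extend $p\mapsto G_p$ to a bounded Lipschitz map on that hull.

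Put $y(t)=-G_{\Gamma(t)}^{-1}\Gamma'(t)$. This function is Lipschitz and vanishes outside $(0,1)$. Moreover,
$$\int\Gamma\cdot y\,dt=\int(\Gamma-\delta_{a^*})\cdot y\,dt=\int(\delta_{a^*}-\Gamma)^\top R(\Gamma)\Gamma'\,dt=2\alpha. \tag{A.1}$$

Let $W,\ell,\kappa$ be as in Definition 5.1, and put $\eta=W/\ell$. Thus $1/\ell\le\eta\le1/M$. The implicit constants below depend only on $R$ and $\Gamma$, and we choose $M$ last. For $b\in Y_0$ with $|b|_\infty\le1$, define a sequence of period $\tau=5\ell$ by
$$\phi(k)=\frac1\ell\,y(k/\ell)+\psi(k-2\ell)\,b\qquad(0\le k<5\ell).$$
Set $\xi(0)=\bar p$ and $\xi(k+1)=\xi(k)-G_{\xi(k)}\tilde\phi(k)$. We will choose $b$ so that the orbit closes.

For $0\le k<2\ell$, we have $\tilde\phi(k)=y(k/\ell)/\ell+O(\eta/\ell)$, independently of $b$. The recursion is thus a perturbed Euler scheme for $\Gamma'=-G_\Gamma y$. The errors $\varepsilon_k=|\xi(k)-\Gamma(k/\ell)|$ satisfy $\varepsilon_0=0$ and
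$$\varepsilon_{k+1}\le(1+O(1/\ell))\varepsilon_k+O(\eta/\ell).$$
Hence $\varepsilon_k=O(\eta)$ for $k\le2\ell$.

For $2\ell\le k<5\ell$, we have $\tilde\phi(k)=\tilde\psi(k-2\ell)b$. On this interval, $|\xi(k)-\bar p|=O(\eta+|b|_\infty)$. Since $\tilde\psi$ sums to one,
$$\xi(5\ell)-\bar p=G_{\bar p}\big(\zeta(b)-b\big),\qquad|\zeta(b)|_\infty\le C_2\big(\eta+|b|_\infty^2\big),$$
for a continuous map $\zeta$ with values in $Y_0$ and a constant $C_2\ge1$.

If $M\ge4C_2^2$, then $\zeta$ maps the ball $\{|b|_\infty\le2C_2\eta\}$ into itself. By Brouwer's theorem it has a fixed point $b$. For this $b$, we have $\xi(5\ell)=\bar p$, and $\xi$ extends periodically.

The orbit lies within $O(\eta)$ of the circle. For large $M$ it therefore lies in $\Delta$, which gives property 2. By (A.1) and the estimates above,
$$\sum_{k<\tau}\xi(k)\cdot\tilde\phi(k)=2\alpha+O(\eta).$$
Thus $g\ge\alpha/(5\ell)$ for large $M$. Finally, $\phi=O(1/\ell)$ and its increments are $O(1/\ell^2)$. Enlarging $M$ gives properties 1 and 3. ∎

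## Appendix B. Proof of Lemma 6.5

We use states whose feasible actions are 1 and 2. If $z$ is the probability of action 2, then (3.2) with $\beta=\frac12$ reads
$$z^+=\operatorname{clip}_{[0,1]}\Big(z+\frac{q(1)-q(2)}{\nu^2}\Big),\qquad\nu=\|\delta_2-\delta_1\|_p\in[1,D]. \tag{B.1}$$

Put $Y=4E$ and $n=\lfloor6YL\rfloor+1$. Then $n+1\le H/2$, so $\gamma^{n+1}\ge\frac12$. Let $f_0=f$. For $i=1,\dots,n$, add a state with these two actions:

- Action 1 has cost $\gamma^iY$ and leads to the zero signal.
- Action 2 has cost zero and leads to $f_{i-1}$.

Let $z_i(k)$ be the probability of action 2, with $z_i(0)=0$. Let $f_i$ be the value of the state, and put $d_i=\gamma^iY-f_i$. At state $i$,
$$q(1)-q(2)=\gamma d_{i-1},\qquad d_i=\gamma z_id_{i-1}=\gamma^iz_1\cdots z_i\,d_0. \tag{B.2}$$

**The chain waits until $f$ has vanished.** For $k<T$ we have $d_0(k)\le0$. By (B.1) and (B.2), $z_i(T)=0$ for all $i\ge1$. Put $z_0\equiv1$. Since $d_0\le Y$,
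$$z_i(k+1)\le z_i(k)+Yz_{i-1}(k).$$
Induction gives $z_i(T+t)\le\binom tiY^i$. Therefore $z_n(T+L)\le(3YL/n)^n<\frac12$, and $d_n(T+L)<\gamma^nY/2$.

After iteration $T+L$, Lemma 6.2 shows that states $1,\dots,n$ reach action 2 one after another. Hence $d_n$ eventually equals $\gamma^nY$. Let $T'$ be the first iteration with $d_n(T')>\gamma^nY/2$. Since $d_n$ is nondecreasing, $T'>T+L$.

**The chain then switches quickly.** For $k\ge T'$ and $1\le i\le n$, (B.2) gives
$$\gamma d_{i-1}(k)\ge d_n(k)>\gamma^nY/2\ge E .$$
Each $z_i$ therefore grows by at least $E/D^2$ per iteration until it reaches one. It follows that $f_n(k)=0$ for $k\ge T'+\lceil D^2/E\rceil$.

**A final state removes the early decay.** Add one more state, started at action 1. Action 1 has cost $E'=\gamma^{n+1}Y/2\ge E$ and leads to the zero signal. Action 2 has cost zero and leads to $f_n$. At this state,
$$q(1)-q(2)=\gamma\big(d_n-\gamma^nY/2\big),$$
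which is nonpositive for $k<T'$. Its value is therefore exactly $E'$ for $k\le T'$.

Once $f_n$ has vanished, $q(1)-q(2)=E'\ge E$. By (B.1), the value is zero for $k\ge T'+W(E)$. Multiplying this signal by $E/E'$ and shifting it by $T'-T-L$ gives an $(E,T+L)$-timer. ∎
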